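# Sharp Limits on Startup Cost Formulations with Few Downtime Variables in Unit Commitment

Claude

*Autonomous unpublished manuscript*

**Abstract**

The matching formulation of Knueven, Ostrowski and Watson attains the linear programming bound of a perfect formulation for startup costs, using many variables per period. We determine how much of this bound a polynomial-size formulation can keep with $k$ startup variables per period, each a fixed function of the preceding downtime. For $S$ startup categories with increasing costs and $T$ periods, $\mathcal O(T^3)$ inequalities come within a factor $\lceil (S-1)/k\rceil$. For $S\ge3$, any smaller constant factor requires $\exp(\Omega(T^{1/(S-2)}))$ inequalities in the worst case over costs and cooling times. We also find the exact threshold for each cost vector and each choice of variables that depend only on the startup category.

## 1 Nomenclature

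### 1.1 Indices and Sets

| Symbol | Meaning |
|---|---|
| $g\in\mathcal G$ | Generators. The subscript is omitted when one generator is considered. |
| $t\in[1,T]$ | Periods. Intervals of periods, positions and lags contain only integers. |
| $s,j\in[1,S]$ | Startup categories, hottest first, with $S\ge2$. |

### 1.2 Parameters

| Symbol | Meaning |
|---|---|
| $D(t),R(t)$ | Demand and reserve requirement. |
| $UT,DT$ | Minimum up and down times. |
| $T_s$ | Least downtime of category $s$, with $DT=T_1<\dots<T_S=TC\le T$. |
| $s(d)$ | Category of downtime $d$, namely $\max\{s:T_s\le d\}$. |
| $c=(c_s)$ | Startup costs, $0<c_1<\dots<c_S$. |
| $\Delta_s,\ e_s,\ \kappa$ | $c_s-c_{s-1}$, $\ c_s-c_1$, and $c_S/c_1$. |
| $\mathbf 1,\ \chi_s$ | The all-ones vector and the indicator vector of $[s,S]$, in $\mathbb R^S$. |

### 1.3 Variables

| Symbol | Meaning |
|---|---|
| $u(t),v(t),w(t)$ | Binary status, startup and shutdown variables. |
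| $p(t),r(t)$ | Output above minimum, and reserve. |
| $c^{SU}(t)$ | Startup cost charged in period $t$. |
| $x(t',t)$ | Amount of shutdown at $t'$ matched to startup at $t$. |
| $y(t)\in\mathbb R^k$ | Downtime variables of period $t$. |

## 2 Introduction

In the unit commitment problem (UC), the cost of starting a generator grows with the time it has been off. Formulations of this cost differ in what they record about each startup. The 1-bin and 3-bin formulations record only its cost. The startup type indicator formulation (STI) records its category. The matching formulation (Match) of Knueven, Ostrowski and Watson [11] records the exact downtime, up to the time at which the generator goes cold.

In [11] these formulations are ordered by their linear programming (LP) bounds. Match is shown to have the bound of a perfect formulation, and 3-bin to have the bound of STI. So the indicators of STI can be eliminated at no loss. We ask how far such an elimination can be carried for Match, allowing any polynomial number of inequalities and a loss in the bound.

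Earlier polyhedral work on these costs concerns exact descriptions. STI is developed in [15], and [18] strengthens 1-bin and gives a temperature model. [2] shows that the epigraph of summed concave startup costs, in the status variables, can have exponentially many facets. [16] describes the convex hull in the space of status and startup type variables, and related models are studied in [17]. Broader comparisons of UC formulations appear in [5, 12]. We know of no earlier lower bound for approximating startup costs.

For other problems, lower bounds on approximate formulations in a prescribed space appear in [6, 13]; see also [9]. Like those papers, we build many bad points of which one valid inequality can remove only a few. The extension of such bounds to a limited number of extra variables follows [4].

We show that, for variables depending only on the category, the best ratio attainable in polynomial size is the value $\rho$ of a small LP that does not involve time. A new family of inequalities attains $\rho$ for all cooling times. For suitable cooling times and $S\ge 3$, every polynomial-size formulation fails to attain $\rho-\varepsilon$. The lower bound extends to variables that are arbitrary functions of the downtime. Optimizing over $k$ variables and taking the worst costs gives exactly $\lceil(S-1)/k\rceil$.

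For example, take hot, warm and cold costs in the ratio $1:2:3$. The bound of Match can exceed those of STI and 3-bin by a factor arbitrarily close to $3$. Adding $\mathcal O(T^3)$ inequalities to 3-bin, and no variables, reduces this factor to $5/4$. Any smaller constant requires $2^{\Omega(T)}$ inequalities in those variables in the worst case.

Section 3 gives the base model, and Section 4 the startup cost formulations. Section 5 states the results, proves the upper bounds and evaluates $\rho$. Section 6 proves the lower bound. Sections 7 and 8 discuss the results and conclude.

## 3 Unit Commitment Formulation

We use the model of [11], without renewables:

$$\min\ \sum_{g}\Big(C_g(u_g,p_g)+\sum_t c_g^{SU}(t)\Big)\tag{1a}$$

subject to, for all $g$ and $t$,

$$\sum_g\big(\underline P_gu_g(t)+p_g(t)\big)=D(t),\qquad \sum_g r_g(t)\ge R(t),\tag{1b}$$

$$u_g(t)-u_g(t-1)=v_g(t)-w_g(t),\tag{1c}$$

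$$\sum_{i=t-UT_g+1}^t v_g(i)\le u_g(t),\qquad \sum_{i=t-DT_g+1}^t w_g(i)\le 1-u_g(t),\tag{1d}$$

$$(u_g,v_g,w_g,p_g,r_g)\in\Pi_g.\tag{1e}$$

Here $C_g\ge0$ is the production cost, $\underline P_g$ is the minimum output, and $\Pi_g$ contains the output and ramping limits. Generators are initially on: $u(0)=1$, and $v(t)=w(t)=0$ for $t\le0$. A *schedule* is a binary solution $(u,v,w)$ of (1c) and (1d).

The upper bounds hold for any $\Pi_g$ and any system constraints. The lower bounds use *simple generators*. These have $UT=DT=1$ and no production cost. Their minimum output, startup limit and ramp rates are $1$, and their maximum output and shutdown limit are $2$. For them, (1e) reduces to

$$p(t)+r(t)\le u(t)-v(t),\qquad p(t),r(t)\ge0.\tag{2}$$

## 4 Startup Cost Formulations

### 4.1 Formulations from the Literature

STI [15] splits $v(t)=\sum_s\delta_s(t)$ with $\delta\ge 0$, charges $\sum_sc_s\delta_s(t)$, and imposes

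$$\delta_s(t)\le\sum_{d:\,s(d)=s}w(t-d)\qquad\forall s<S,\ \forall t.$$

The 3-bin formulation [11] imposes

$$c^{SU}(t)\ge c_sv(t)-\sum_{d=DT}^{T_s-1}(c_s-c_{s(d)})\,w(t-d)\qquad\forall s,\ \forall t.\tag{3}$$

Match [11] has variables $x(t',t)\ge0$ for $DT\le t-t'<TC$. Its total startup cost at $(v,w)$ is

$$M(v,w)=c_S\sum_tv(t)-\max\Big\{\sum_{t',t}(c_S-c_{s(t-t')})x(t',t):\ \sum_{t'}x(t',t)\le v(t),\ \sum_tx(t',t)\le w(t')\Big\}.\tag{4}$$

We write $z_{Match}$ for the LP value of (1) under Match.

### 4.2 Formulations with Downtime Variables

An *encoding* with $k$ variables is a map $f$ from downtimes to $\mathbb R^k$ such that $c_{s(d)}=\lambda_0+\lambda\cdot f(d)$ for some fixed $\lambda_0$ and $\lambda$. In a schedule, $y(t)=f(d)$ if the generator starts at $t$ after downtime $d$, and $y(t)=0$ otherwise. The cost charged is $c^{SU}(t)=\lambda_0v(t)+\lambda\cdot y(t)$.

A *formulation over $f$* is any system of linear inequalities in $(u,v,w,y)$ that every schedule satisfies. It may depend arbitrarily on the generator, its costs and $T$, but not on demand or reserves. The 1-bin and 3-bin formulations have $k=1$. STI has $k=S-1$ once $\delta_S$ is eliminated, and Match has $k=TC-DT$.

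A formulation has *guarantee* $\gamma$ if its LP value $z$ satisfies $z_{Match}\le\gamma z$ on every feasible instance made of copies of the generator. Our upper bounds prove the stronger statement that, for some $\gamma\geq1$,

$$M(v,w)\le\gamma\sum_tc^{SU}(t)\quad\text{at every feasible point of the relaxation.}\tag{5}$$

As production costs are nonnegative, (5) gives the same guarantee for fleets of different generators.

An encoding is *categorical* if $f(d)$ depends only on $s(d)$. Its components are then vectors $f_1,\dots,f_k\in\mathbb R^S$. Its *span* is $\mathcal F=\operatorname{span}\{\mathbf 1,f_1,\dots,f_k\}$, which contains $c$. When constructing formulations we may take these spanning vectors to be independent, since a dependent component is a linear function of the other variables. For $\psi=a_0\mathbf 1+\sum_ia_if_i$ put

$$\psi[t]=a_0v(t)+\sum_ia_iy_i(t).$$

In a schedule, $\psi[t]$ equals $\psi(j)$ at a startup of category $j$, and $0$ in a period without a startup. So $\psi\le\psi'$ implies that $\psi[t]\le\psi'[t]$ is valid.

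### 4.3 Staircase Formulation (Stair)

For a subspace $\mathcal F\subseteq\mathbb R^S$ containing $\mathbf 1$ and $c$, define

$$\rho(c,\mathcal F)=\min\Big\{\gamma:\ \psi_s\in\mathcal F,\ \ \psi_s\ge\chi_s\ \ (2\le s\le S),\quad c_1\mathbf 1+\sum_{s=2}^S\Delta_s\psi_s\le\gamma c\Big\}.\tag{6}$$

This LP is feasible with $\psi_s=\mathbf 1$. Its value is at least $1$, because $c_1\mathbf 1+\sum_s\Delta_s\chi_s=c$. Taking its dual and normalizing gives

$$\rho(c,\mathcal F)=\max\ \frac{c_1+\sum_{s=2}^S\Delta_s\,(\mu_s\cdot\chi_s)}{\mu\cdot c},\tag{7}$$

over probability vectors $\mu,\mu_2,\dots,\mu_S$ with each $\mu_s-\mu$ orthogonal to $\mathcal F$. For fixed $\mu$, each $\mu_s$ maximizes a tail probability under moment constraints, as in the classical Chebyshev–Markov problem [10].

A *staircase* is a nonempty interval $I\subseteq[1,T]$ with a non-decreasing map $\sigma:I\to[2,S]$. There are at most $(T+1)^S$ staircases. Let

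$$J(I,\sigma)=\bigcup_{t\in I}\,[t-T_{\sigma(t)}+1,\ t-DT].$$

Given a feasible solution $(\gamma,\psi)$ of (6), Stair consists of

$$\sum_{t\in I}\big(v(t)-\psi_{\sigma(t)}[t]\big)\le\sum_{t'\in J(I,\sigma)}w(t')\qquad\text{for all staircases }(I,\sigma),\tag{8a}$$

$$\psi_s[t]\ge0\qquad\forall s\ge2,\ \forall t,\tag{8b}$$

$$c_1v(t)+\sum_{s=2}^S\Delta_s\psi_s[t]\le\gamma\,c^{SU}(t)\qquad\forall t.\tag{8c}$$

Inequalities (8b) and (8c) are valid by (6). In a schedule, each term on the left of (8a) is at most $1$, and is positive only at a startup of category below $\sigma(t)$. Such startups follow distinct shutdowns in $J(I,\sigma)$, so (8a) is valid. Appending (3) makes Stair a correct mixed-integer model at least as tight as 3-bin.

Call the $\psi_s$ *nested* if $\psi_2\ge\dots\ge\psi_S$. In that case $\mathcal O(T^3)$ inequalities suffice. Add the valid inequalities $\psi_s[t]\ge\psi_{s+1}[t]$. Given a staircase, let $a=\min J(I,\sigma)$ and $\sigma'(t)=s(t-a+1)$. Then $\sigma'\ge\sigma$ and $J(I,\sigma')=J(I,\sigma)=[a,\max I-DT]$. So the inequality for $(I,\sigma')$ implies the one for $(I,\sigma)$, and it is determined by $I$ and $a\in[2-T,T]$.

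## 5 Optimal Hierarchy of Startup Cost Formulations

**Theorem 1.** *Every categorical encoding with span $\mathcal F$ has a formulation with $\mathcal O(T^S)$ inequalities that satisfies (5) with $\gamma=\rho(c,\mathcal F)$.*

*Proof.* We show that (8a), (8b) and $v,w\ge0$ imply

$$M(v,w)\le\sum_t\Big(c_1v(t)+\sum_{s=2}^S\Delta_s\psi_s[t]\Big).\tag{9}$$

The theorem then follows from (8c). The proof of (9) needs only that the costs are non-decreasing, a fact we use later.

Let $\pi(t)\geq0$ and $\alpha(t')\ge0$ be optimal dual multipliers for the two families of constraints in (4). Put $\beta(t)=\max\{0,e_S-\pi(t)\}$. Then

$$M(v,w)\le c_1\sum_tv(t)+\sum_t\beta(t)v(t)-\sum_{t'=1}^T\alpha(t')w(t'),\tag{10}$$

$$0\le\beta(t)\le e_S,\qquad \beta(t)\le\alpha(t')+e_{s(t-t')}\quad\text{for }t'\le t-DT.\tag{11}$$

In (11) we set $\alpha(t')=+\infty$ for $t'\le0$.

Fix $h>0$. An *$h$-run* is a maximal interval on which $\alpha>h$. If $t-DT$ lies in an $h$-run with left end $a$, possibly $-\infty$, put

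$$\beta_h(t)=\max\{\beta(t''):\ 1\le t''\le t,\ \ t''-DT\ge a\}-h.$$

Otherwise put $\beta_h(t)=0$. Let $\sigma_h(t)$ be the least $s$ with $e_s\ge\beta_h(t)$. If $\beta(t)>h$, then $\alpha(t-DT)>h$ by (11), and so $\sigma_h(t)\ge2$.

Consider one $h$-run. The periods $t$ with $t-DT$ in the run and $\sigma_h(t)\ge2$ form an interval $I$ on which $\sigma_h$ is non-decreasing. We claim that $J(I,\sigma_h)$ lies in the run. This is clear if $a=-\infty$. Otherwise $\alpha(a-1)\le h$, so (11) gives $\beta_h(t)\le e_{s(t-a+1)}$. Hence $T_{\sigma_h(t)}\le t-a+1$, which proves the claim.

The runs are disjoint. Summing (8a) over them gives

$$\sum_{t:\,\beta(t)>h}v(t)-\sum_{t':\,\alpha(t')>h}w(t')\le\sum_{t:\,\sigma_h(t)\ge2}\psi_{\sigma_h(t)}[t].\tag{12}$$

Now fix $t$ and $s\ge2$, and suppose $\sigma_h(t)=\sigma_{h'}(t)=s$ with $h<h'$. The $h'$-run containing $t-DT$ lies inside the $h$-run containing it, so $\beta_h(t)-\beta_{h'}(t)\ge h'-h$. Both values exceed $e_{s-1}$ and are at most $e_s$, so $h'-h<\Delta_s$. Thus $\{h:\sigma_h(t)=s\}$ has measure at most $\Delta_s$. Integrating (12) over $h>0$ and using (8b) and (10) yields (9). □

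The next theorem shows that the constant cannot be improved.

**Theorem 2.** *Fix $S\ge3$, costs $c$, $k\ge1$ and $\varepsilon>0$. There is $\delta>0$ such that, for every sufficiently large $T$, some simple generator with costs $c$ has the following property.*

*For every encoding $f$ with $k$ variables there is a subspace $\mathcal F\subseteq\mathbb R^S$ of dimension at most $k+1$, containing $\mathbf 1$ and $c$, such that every formulation over $f$ with guarantee below $\rho(c,\mathcal F)-\varepsilon$ has at least $\exp(\delta T^{1/(S-2)})$ inequalities. If $f$ is categorical, $\mathcal F$ is its span.*

We prove Theorem 2 in Section 6. To evaluate $\rho$ we need a rank bound. Its proof adapts the partition argument of Lovász [14], which is also used to pave nonnegative matrices [1].

**Lemma 1.** *A nonnegative $n\times n$ matrix $A$ with diagonal entries at least $1$ and column sums at most $\gamma$ has rank at least $n/\lfloor\gamma\rfloor$.*

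*Proof.* Let $q=\lfloor\gamma\rfloor$ and assume $n\ge2$. Scale the rows down so that the diagonal is $1$. Choose $A'\ge A-\mathrm{Id}$ with zero diagonal, positive off-diagonal entries, and column sums less than $q$. By the Perron–Frobenius theorem, $A'$ has an eigenvalue $\lambda<q$ with positive left and right eigenvectors $a$ and $b$.

Give the pair $\{i,j\}$ the weight $a_iA'_{ij}b_j+a_jA'_{ji}b_i$. The total weight at $i$ is $2\lambda a_ib_i$. Partition the indices into $q$ classes, possibly empty, so as to minimize the weight inside classes. Moving one index cannot lower this weight. Hence the weight from $i$ to its own class is at most $2\lambda a_ib_i/q<2a_ib_i$.

On each class, the symmetric part of $(a_iA_{ij}b_j)$ is therefore strictly diagonally dominant, and so positive definite. The corresponding principal submatrix of $A$ is nonsingular. Some class has at least $n/q$ indices. □

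**Theorem 3.** *Let $\mathcal F$ range over subspaces of $\mathbb R^S$ containing $\mathbf 1$ and $c$.*

*(a) $\rho(c,\mathcal F)=1$ if and only if $\mathcal F=\mathbb R^S$.*

*(b) For the variables of 3-bin, $\mathcal F=\operatorname{span}\{\mathbf 1,c\}$, the value of $\rho(c,\mathcal F)$ is*

$$\rho_{3bin}(c)=1+\max_{2\le j\le S}\ \frac{e_j}{c_j}\sum_{s>j}\frac{\Delta_s}{e_s}\ \le\ \min\{S-1,\ 1+\ln\kappa\}.\tag{13}$$

*(c) For every $k\ge1$,*

$$\sup_c\ \inf_{\dim\mathcal F\le k+1}\rho(c,\mathcal F)=\Big\lceil\frac{S-1}k\Big\rceil.$$

*For every generator, the guarantees in (b) and (c) are attained with $\mathcal O(T^3)$ inequalities, using one and at most $k$ variables per period respectively.*

*Proof.* **(a)** The value $\gamma=1$ is feasible in (6) exactly when we can take $\psi_s=\chi_s$ for all $s$. These vectors and $\mathbf 1$ span $\mathbb R^S$.

**(b)** Let $\rho_j=1+(e_j/c_j)\sum_{s>j}\Delta_s/e_s$. In (7), take $\mu$ concentrated on $j$, and $\mu_s=\mu$ for $s\le j$. For $s>j$, let $\mu_s$ put mass $e_j/e_s$ on $s$ and the rest on $1$. This gives $\rho(c,\mathcal F)\ge\rho_j$.

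Conversely, the vectors $\psi_s=(c-c_1\mathbf 1)/e_s$ are nested and satisfy $\psi_s\ge\chi_s$. For a real $\xi$ with $c_1\le\xi\le c_S$, put

$$\tilde c_s=\max\{c_s,\xi\},\qquad\tilde\Delta_s=\tilde c_s-\tilde c_{s-1},\qquad\gamma(\xi)=\sum_{s\ge2}\tilde\Delta_s/e_s.$$

The function $\gamma$ is continuous, with $\gamma(c_1)\ge1$ and $\gamma(c_S)=0$. So we can fix $\xi$ with $\xi=\gamma(\xi)c_1$. Writing $\gamma=\gamma(\xi)$, we have

$$\xi\mathbf 1+\sum_s\tilde\Delta_s\psi_s=\gamma c.\tag{14}$$

Evaluating (14) at an index $j\geq2$ with $c_{j-1}\le\xi\le c_j$ gives $\gamma=\rho_j$. By (14), the vectors $(1-\tilde\Delta_s/\Delta_s)\mathbf 1+(\tilde\Delta_s/\Delta_s)\psi_s$ are feasible in (6) with value $\gamma$. This proves the formula.

For the size bound, impose (8a) and (8b) for the nested $\psi_s$. Replacing $c$ by $\tilde c$ cannot decrease $M$. So (9) for $\tilde c$, together with (14), gives (5).

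Finally, $e_j/c_j\le e_s/c_s$ for $s>j$, so $\rho_j\le1+\sum_{s>j}\Delta_s/c_s$. This is at most $S-1$ and at most $1+\ln\kappa$.

**(c)** Split $[2,S]$ into at most $k$ intervals $\Gamma$, each of size at most $\lceil(S-1)/k\rceil$. Let $f_\Gamma(j)=e_j$ for $j\in\Gamma$, and $f_\Gamma(j)=0$ otherwise. These vectors form an encoding, since $c=c_1\mathbf 1+\sum_\Gamma f_\Gamma$. Put

$$\psi_s=\sum_{\Gamma:\ \max\Gamma\ge s}\frac{f_\Gamma}{e_{\max\{s,\min\Gamma\}}}.$$

The $\psi_s$ are nested and satisfy $\psi_s\ge\chi_s$ and $\psi_s(1)=0$. For $j\in\Gamma$,

$$\sum_s\Delta_s\psi_s(j)=e_j\Big(1+\sum_{s\in\Gamma,\ s>\min\Gamma}\frac{\Delta_s}{e_s}\Big)\le|\Gamma|\,e_j.$$

Thus $\gamma=\lceil(S-1)/k\rceil$ is feasible in (6), and $\mathcal O(T^3)$ inequalities attain it.

For the reverse inequality, take $c_s=\lambda^s$. Suppose that, along a sequence $\lambda\to\infty$, a fixed $\gamma$ is feasible in (6) for subspaces of dimension at most $k+1$. Define

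$$A_{sj}=\frac{\Delta_s\psi_s(j)}{c_j}-\frac{\Delta_s\psi_s(1)}{c_j},\qquad 2\le s,j\le S.$$

This matrix has rank at most $k$, because the map $\psi\mapsto\psi-\psi(1)\mathbf 1$ has $\mathbf 1$ in its kernel. The first terms form a nonnegative matrix with diagonal at least $1-1/\lambda$ and column sums at most $\gamma$. The subtracted terms lie between $0$ and $\gamma/\lambda$, by the first coordinate of the last constraint in (6).

A subsequence therefore converges to a matrix of rank at most $k$ that satisfies the hypotheses of Lemma 1. Hence $\lfloor\gamma\rfloor\ge(S-1)/k$. □

**Corollary 1.** *Fix $S\ge3$ and $k\geq1$. Every generator with $S$ categories has a formulation with at most $k$ downtime variables per period, $\mathcal O(T^3)$ inequalities and guarantee $\lceil(S-1)/k\rceil$. For each smaller constant $\gamma$ there are costs $c$, and for all large $T$ a generator with these costs, for which guarantee $\gamma$ requires $\exp(\Omega(T^{1/(S-2)}))$ inequalities over every encoding with $k$ variables.*

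*Proof.* The first statement is part of Theorem 3. For the second, choose $c$ and $\varepsilon>0$ so that the infimum in Theorem 3(c) exceeds $\gamma+\varepsilon$, and apply Theorem 2. □

Table 1 collects the guarantees. The entries for 3-bin and STI are verified in Section 6.1.

Table 1: Size and worst-case guarantee. Nonnegativity constraints are not counted.

| Formulation | Variables per period | Inequalities | Guarantee |
|---|---|---|---|
| 3-bin | $1$ | $\mathcal O(ST)$ | $\kappa$ |
| STI | $S-1$ | $\mathcal O(ST)$ | $\kappa$ |
| Stair, 3-bin variables | $1$ | $\mathcal O(T^3)$ | $\rho_{3bin}(c)$ |
| Stair, grouped costs | $k$ | $\mathcal O(T^3)$ | $\lceil(S-1)/k\rceil$ |
| Match | $TC-DT$ | $\mathcal O(T)$ | $1$ |

## 6 Worst-Case Instances

We first show that demand and reserves can dictate a fleet's total startups and shutdowns. We then choose these at random, with the startups clustered at $S-2$ time scales. Every outcome is expensive under Match. However, averaging over any set of outcomes that is not exponentially small smooths out the clusters, and the average can be scheduled cheaply.

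### 6.1 Prescribing Startups and Shutdowns

**Lemma 2.** *Let $V,W$ be nonnegative integer sequences with $V(t)W(t)=0$ and $\sum_{t'\le t}V(t')\le\sum_{t'\le t}W(t')$ for all $t$. Let $N\ge\sum_tW(t)$ be a positive integer. There is an integer feasible instance with $N$ copies of a given simple generator in which $z_{Match}\ge M(V,W)$. Its relaxed constraints (1b)–(1e) have a solution with $v_g=V/N$ and $w_g=W/N$ for all $g$.*

*Proof.* Set $D(t)=N+\sum_{t'\le t}(V(t')-W(t'))$, with $D(0)=N$, and

$$R(t)=D(t)-V(t)=\min\{D(t),D(t-1)\}.$$

As $0\le D(t)\le N$, we can start $V(t)$ generators and stop $W(t)$ generators in each period. Taking $p=0$ and $r=u-v$ gives an integer solution. Averaging it over the generators gives the stated fractional solution.

In any LP solution, $\sum_gu_g(t)\le D(t)$. Also $u_g(t)-v_g(t)\le\min\{u_g(t),u_g(t-1)\}$ by (1c). So $\sum_g(u_g(t)-v_g(t))\le R(t)$. By (1b) and (2), equality holds and $p=0$. It follows that $\sum_gu_g=D$, $\sum_gv_g=V$ and $\sum_gw_g=W$. Summing the matching variables over $g$ gives $z_{Match}\ge M(V,W)$. □

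As a first application, let $T_2=\ell+1$ and $t_0=TC+1$. Take $W(1)=\ell$, $W(t_0)=1$, and $V(t)=1$ for $t_0<t\le t_0+\ell$, with all other entries zero. STI and 3-bin allow every startup to be charged as hot, for a total of $\ell c_1$, while $M(V,W)=c_1+(\ell-1)c_S$. The ratio tends to $\kappa$. It never exceeds $\kappa$, since both formulations charge at least $c_1v(t)$.

### 6.2 Random Instances

We turn to Theorem 2, and may assume $\varepsilon\le1$.

**The generator.** Choose in turn an integer $B\ge2$, a number $0<\theta\le1/2$ with $1/\theta$ an integer, and $\tau>0$, such that

$$\frac1{B-1}+B^{S-2}(4S\theta+2\eta)\le\frac\varepsilon\kappa,\qquad\text{where }\ \eta=\frac{4(k+1)^2S^4\tau}{\theta}.\tag{15}$$

Let $n$ be the largest multiple of $1/\theta$ with $6(nB)^{S-2}\le T$, so $n=\Theta(T^{1/(S-2)})$. Put

$$L_1=0,\qquad L_j=(nB)^{j-2}\ \ (2\le j\le S),\qquad L=L_S,\qquad T_j=2L_j+1.$$

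This defines the generator, independently of $f$.

We index events by *positions* $i\in[-2L,L)$. A shutdown at position $i$ occurs in period $2(i+2L)+1$, and a startup at position $i$ occurs one period later. Nothing happens after period $6L$. A startup at $i$ following a shutdown at $i-\ell$ has *lag* $\ell\geq0$ and downtime $2\ell+1$. Its category is the largest $j$ with $L_j\le\ell$.

**The subspace.** Fix the encoding $f$. For $2\le j<S$, put $\omega_j=\theta L_{j+1}$ and $\Lambda_j=[L_j,L_j+\omega_j)$. The lags in $\Lambda_j$ are less than $2\omega_j\le L_{j+1}$, so they have category $j$.

Tverberg's theorem [19] states that any family of at least $(H-1)(k+1)+1$ points in $\mathbb R^k$ can be partitioned into $H$ parts whose convex hulls share a point. Apply it to the points $f(2\ell+1)$, $\ell\in\Lambda_j$, with $H_j=\lceil\omega_j/(k+1)\rceil$. We obtain $H_j$ probability distributions on $\Lambda_j$ with disjoint supports, under each of which $f(2\ell+1)$ has the same mean $\varphi_j$. Also put $\varphi_1=f(1)$ and $\varphi_S=f(4L+1)$.

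Let $\mathcal F$ be spanned by $\mathbf 1$ and the $k$ rows of the matrix $(\varphi_1,\dots,\varphi_S)$. It contains $c$, since $c_j=\lambda_0+\lambda\cdot\varphi_j$. If $f$ is categorical, $\mathcal F$ is its span.

Write $\rho=\rho(c,\mathcal F)$, and let $\mu,\mu_2,\dots,\mu_S$ be optimal in (7). Then

$$\varphi:=\sum_j\mu(j)\varphi_j=\sum_j\mu_s(j)\varphi_j\qquad\text{for all }s\geq2.\tag{16}$$

Put $\pi_1=1$ and $\pi_s=\mu_s\cdot\chi_s$. Optimality gives $\pi_s\ge\mu_{s+1}\cdot\chi_s\ge\pi_{s+1}$. So $q_j=\pi_j-\pi_{j+1}$ is nonnegative, and

$$\sum_{j<s}q_j=\sum_{j<s}\mu_s(j)\quad(s\ge2),\qquad c_S-\sum_{j<S}q_j(c_S-c_j)=\rho\,(\mu\cdot c).\tag{17}$$

**The random pattern.** For $2\le j\le S$, divide $[0,L)$ into consecutive *$j$-slots* of length $L_j$. Divide each $(j+1)$-slot into $n$ *cells*, each made of $B$ consecutive $j$-slots. Every cell marks one of its slots, uniformly and independently.

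The single $S$-slot is *active*. For $j<S$, a $j$-slot is active if it is marked and lies in an active $(j+1)$-slot. Let $I_j(i)$ indicate that $i$ lies in an active $j$-slot. With $n_0=n^{S-2}$ we have $\sum_iI_j(i)=n_0B^{j-2}$. Define

$$b_1=I_2,\qquad b_j=\frac{I_{j+1}-I_j}{(B-1)B^{j-2}}\quad(2\le j<S).$$

Each of these functions takes values between $0$ and $1$, vanishes outside $[0,L)$, and has sum $n_0$.

For $2\le j<S$, let $Z_j$ be the union of the intervals $[i_0-2\omega_j,\ i_0+2\omega_j)$ over the left ends $i_0$ of all $(j+1)$-slots. Thus $Z_j\subseteq[-L,L)$ and $|Z_j|\le4\theta L$. Define the deterministic function

$$b_0=1_{[-2L,-L)}+\eta\,1_{[0,L)}+\sum_{j=2}^{S-1}1_{Z_j}.$$

With $K=\lceil1/\eta\rceil$ and $N=3LKS$, the numbers of startups and shutdowns at position $i$ are

$$V(i)=Kb_1(i),\qquad W(i)=\Big\lceil K\Big(b_0(i)+\sum_{j=1}^{S-1}q_jb_j(i)\Big)\Big\rceil.\tag{18}$$

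Lemma 2 applies to every outcome. Startups and shutdowns occur in periods of different parity, and $W(i)\le KS$. The $KL$ shutdowns in $[-2L,-L)$ precede all $Kn_0\le KL$ startups.

Finally, let $X$ be the random point with $v=V/N$, $w=W/N$, $y(t)=v(t)\varphi$, and $u$ given by (1c). Assigning $X$ to all $N$ generators has total cost

$$z_0=Kn_0\,(\mu\cdot c)>0.$$

### 6.3 Analysis

**Lemma 3.** *Every outcome satisfies $M(V,W)\ge(\rho-\varepsilon)z_0$.*

*Proof.* We bound the saving in (4) by splitting $W$ according to (18). Shutdowns in $[-2L,-L)$ have lag more than $L$ to every startup, and save nothing. The mass $Kq_1b_1$ saves at most $c_S-c_1$ per unit.

Let $2\le j<S$. All startups lie in active $j$-slots, where $b_j$ vanishes. The slots immediately preceding active $j$-slots carry at most $n_0/(B-1)$ of the mass of $b_j$. The rest of $Kq_jb_j$ has lag at least $L_j$ to every later startup, so it saves at most $c_S-c_j$ per unit.

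There remain the mass in those preceding slots, the last two terms of $b_0$, and the rounding, which adds at most $L\le K\eta L$. By (15) their total is at most

$$K\Big(\frac{n_0}{B-1}+4S\theta L+2\eta L\Big)\le\frac{Kn_0\varepsilon}\kappa.$$

This mass saves at most $c_S$ per unit. By (17), $M(V,W)\ge Kn_0\big(\rho\,(\mu\cdot c)-\varepsilon c_1\big)\ge(\rho-\varepsilon)z_0$. □

In the next two lemmas, $n$ is large and $\mathcal A$ is any event of probability at least $\exp(-\tau^2n/4)$. A bar denotes expectation conditional on $\mathcal A$, and $\|\cdot\|_Q$ denotes the average absolute value over a set $Q$ of positions. Lemma 4 rests on the standard fact that such conditioning leaves most independent choices nearly uniform; see [3] for its use in LP lower bounds.

**Lemma 4.** *Let $2\le j<S$ and let $Q$ be a $(j+1)$-slot. There is a constant $a_Q$ with $\|\bar b_l-a_Q\|_Q\le S\tau$ for $1\le l\le j$. For $j<l<S$, the function $\bar b_l$ is constant on $Q$.*

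*Proof.* The last statement holds because $Q$ lies in a single $l$-slot.

For each $j$-slot $Q'\subseteq Q$, let $\epsilon_{Q'}\in\{-1,1\}$ be the sign of $\bar I_j-\bar I_{j+1}/B$ on $Q'$. These signs depend only on $\mathcal A$. Put

$$Y=\sum_{Q'}\epsilon_{Q'}\big(1_{\{Q'\text{ is marked}\}}-1/B\big).$$

Without conditioning, $Y$ is a sum of $n$ independent terms, one per cell. Each has mean zero and a range of length at most $2$. Hoeffding's inequality [8] gives $\Pr(|Y|>\tau n)\le2\exp(-\tau^2n/2)$. As $|Y|\le2n$, for large $n$ we get

$$\mathbb E\big[|Y|\ \big|\ \mathcal A\big]\le\tau n+4n\exp(-\tau^2n/4)\le2\tau n.$$

Therefore

$$\sum_{i\in Q}\big|\bar I_j(i)-\bar I_{j+1}(i)/B\big|=L_j\,\mathbb E\big[1_{\{Q\text{ is active}\}}Y\ \big|\ \mathcal A\big]\le2\tau nL_j\le\tau|Q|.$$

Put $a_l=\bar I_l/B^{l-2}$. The same estimate holds at every level, so averaging over the $(l+1)$-slots in $Q$ gives $\|a_l-a_{l+1}\|_Q\le\tau$ for $2\le l\le j$. Let $a_Q$ be the constant value of $a_{j+1}$ on $Q$. Since

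$$\bar b_1=a_2,\qquad\bar b_l=a_{l+1}+\frac{a_{l+1}-a_l}{B-1}\quad(l\ge2),$$

the triangle inequality completes the proof. □

**Lemma 5.** *The point $\bar X$ is a convex combination of schedules, each with its encoded values of $y$.*

*Proof.* Regard $\bar b_1(i)$ as a demand at position $i$, and $b_0+\sum_jq_j\bar b_j$ as a supply. We split the demand into categories. We then serve the demand of category $j$ using only lag distributions under which $f(2\ell+1)$ has mean $\varphi_j$.

*Splitting the demand.* Put $A_s=\min_{1\le l<s}\bar b_l$ for $2\le s\le S$, and $A_{S+1}=0$. Then $\bar b_1=A_2\ge\dots\ge A_{S+1}$. For $1\le j\le S$ define

$$G_j=\sum_{s=2}^S\mu_s(j)(A_s-A_{s+1}),\qquad E_j=\sum_{s=j+1}^S\mu_s(j)(A_s-A_{s+1}).$$

By (16) and (17),

$$\sum_jG_j=\bar b_1,\qquad\sum_jG_j\varphi_j=\bar b_1\varphi,\qquad\sum_jE_j=\sum_{j<S}q_jA_{j+1}\le\sum_{j<S}q_j\bar b_j.\tag{19}$$

We take $G_j$ as the demand of category $j$ and set aside the supply $E_j$ for it. Note that $0\le G_j\le1$.

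*Categories $1$ and $S$.* As $G_1=E_1$, category $1$ can be served at lag $0$. Category $S$ is served at lag $2L$ from the first term of $b_0$.

*Categories $2\le j<S$.* Fix a $(j+1)$-slot $Q$. In the definitions above, replace $\bar b_1,\dots,\bar b_j$ by $a_Q$. By Lemma 4 every $A_s$ becomes constant on $Q$, with $A_2=\dots=A_{j+1}$. So $G_j$ and $E_j$ become the same constant $G^\circ$. The replacement changes each $A_s$ by at most $\sum_{l=1}^j|\bar b_l-a_Q|$. Hence

$$\|G_j-G^\circ\|_Q\le2S^3\tau,\qquad\|E_j-G^\circ\|_Q\le2S^3\tau.\tag{20}$$

Let $\nu_1,\dots,\nu_H$, with $H=H_j$, be the distributions obtained from Tverberg's theorem, and let $\nu$ be their average. Their supports are disjoint, so $\nu(\ell)\le1/H$.

At the first $2\omega_j$ positions of $Q$, serve all of $G_j$ with lag distribution $\nu$. Over all slots $Q$ together, this draws only on positions in $Z_j$, and at most $1$ from each. The term $1_{Z_j}$ of $b_0$ supplies it.

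For any other $i\in Q$, all positions $i-\ell$ with $\ell\in\Lambda_j$ lie in $Q$. For $1\le h\le H$ put

$$\zeta_h(i)=\min\Big\{G_j(i),\ \min_{\ell\in\operatorname{supp}\nu_h}E_j(i-\ell)\Big\},$$

and serve the amount $\zeta_h(i)/H$ with lag distribution $\nu_h$. The total drawn from a position $i'$ is at most $\frac1H\sum_h\sum_\ell\nu_h(\ell)E_j(i')=E_j(i')$, which was set aside.

Because the supports are disjoint, the demand left at $i$ is at most $\frac1H\sum_{\ell\in\Lambda_j}|G_j(i)-E_j(i-\ell)|$. By (20), its sum over these $i$ is at most $4S^3\tau|Q|\,\omega_j/H$. Serve it with lag distribution $\nu$. This draws only on $Q$, and from each position at most

$$\frac{4S^3\tau|Q|\,\omega_j}{H^2}\le\frac{4(k+1)^2S^3\tau}{\theta}=\frac\eta S.$$

The term $\eta\,1_{[0,L)}$ of $b_0$ supplies this for all $j$ together.

*Forming the schedules.* Multiply all amounts by $K/N$ and return from positions to periods. By (18) and (19) we have numbers $x(t',t)\ge0$, for $t'<t$, with

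$$\sum_{t'}x(t',t)=\bar v(t),\qquad\sum_tx(t',t)\le\bar w(t'),\qquad\sum_{t'}x(t',t)f(t-t')=\bar y(t).$$

Give weight $x(t',t)$ to the schedule that is off exactly during $[t',t)$. Give weight $\bar w(t')-\sum_tx(t',t)$ to the schedule that is off exactly from $t'$ onward. These weights sum to $\sum_{t'}\bar w(t')\le1$. Give the remaining weight to the schedule that is always on. This combination agrees with $\bar X$ in $v$, $w$ and $y$, and therefore in $u$ by (1c). □

*Proof of Theorem 2.* Take any inequality of a formulation over $f$, and let $\mathcal A$ be the event that $X$ violates it. If $\Pr(\mathcal A)\ge\exp(-\tau^2n/4)$, then $\bar X$ satisfies the inequality by Lemma 5. This is impossible, since $\bar X$ is an average of violating points. So each inequality is violated with probability less than $\exp(-\tau^2n/4)$.

If the formulation has at most $\exp(\tau^2n/4)$ inequalities, some outcome of $X$ satisfies them all. On the corresponding instance, Lemmas 2 and 3 give $z\le z_0$ and $z_{Match}\ge(\rho-\varepsilon)z_0$. The formulation therefore has no guarantee below $\rho-\varepsilon$. Since $n=\Theta(T^{1/(S-2)})$, with constants independent of $f$, the theorem follows. □

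## 7 Discussion

The supplement to [11] observes that 3-bin performs worse than STI on high-wind instances although their LP bounds agree. It suggests that the indicators may help solvers find strong cuts. Our results give a precise difference between the two sets of variables. With the indicators, a fixed polynomial family of inequalities reaches the bound of Match. This case is not new: (8a) then consists of Hall conditions for assigning startups to shutdowns, and the convex hull in that space is described in [16]. By Theorems 2 and 3(a), no categorical encoding with a smaller span has such a family for all cooling times, whatever the strictly increasing costs.

The lower bound survives a limited number of completely unrestricted variables. Suppose a system has $m$ inequalities and $k_0$ such variables in total, and that every schedule extends to a solution. Each extreme ray of the cone of multipliers eliminating these variables is determined by its support, which has size at most $k_0+1$. So the projection is a formulation with at most $(m+1)^{k_0+1}$ inequalities. A guarantee below $\rho-\varepsilon$ thus requires

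$$(k_0+1)\ln(m+1)\ge\delta T^{1/(S-2)}.$$

For three categories, a polynomial-size strengthening of 3-bin that beats (13) by a constant needs $\Omega(T/\log T)$ new variables of any kind.

The lower bound has three limitations. First, it concerns formulations chosen before demand is known, and does not bound the number of cuts needed on one instance. Second, its generators have cooling times that grow with $T$, and the extreme value in Corollary 1 uses widely separated costs. For moderate costs, (6) and (13) are the relevant constants. Third, apart from the extra variables just discussed, the encoding must be the same in every period, so we make no claim about arbitrary extended formulations. We do not know whether the exponent $1/(S-2)$ is best possible for $S\ge4$, and we have not tested Stair computationally.

## 8 Conclusions

For startup variables that are fixed functions of downtime, we have determined the worst-case trade-off between their number and the tightness attainable with polynomially many inequalities. With $k$ variables per period and $S$ categories, the best factor relative to Match is $\lceil(S-1)/k\rceil$, and $\mathcal O(T^3)$ staircase inequalities attain it. For given costs and categorical variables, the threshold is the value of the LP (6). Within this class, keeping the full bound of Match for all generators requires exactly $S-1$ variables per period.
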